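# A copula estimator that dominates the empirical copula and is second order minimax on local Sobolev classes

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* checkerboard copula; empirical copula; inadmissibility; second order minimax; Stein estimator.

*MSC 2020:* Primary 62G05; secondary 62C15, 62C20, 62H05.

*Abstract:* Kernel smoothing lowers the mean integrated square error (MISE) of the empirical copula, provided that the copula is smooth and the bandwidth suits it. We show that such a gain can be obtained with no loss at any copula. For independent observations with continuous margins in any dimension, we construct a rank-based estimator whose MISE is strictly smaller than that of the empirical copula for every copula and every sample size $n\ge2$. Its realized error is also smaller, except with polynomially small probability. A variant dominates the empirical checkerboard copula, which is therefore inadmissible. On Sobolev balls of any integer order $m\ge2$, both estimators asymptotically gain an explicit multiple of $n^{-2m/(2m-1)}$ without knowing the ball. No estimator can guarantee a larger multiple locally around a copula with a smooth positive density, or around a Sobolev limit of such copulas. The construction uses a conservative constant, and the size of the gain is determined only asymptotically.

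## 1. INTRODUCTION

Whether to smooth is a basic decision in the nonparametric study of dependence. Let $X_1,\dots,X_n$ be independent vectors in $\mathbb R^d$, $d\ge2$, with a common distribution function $F$ whose margins $F_1,\dots,F_d$ are continuous and unknown. The copula $C$ is the distribution function of $U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$ (Sklar 1959). Let $\hat U_i$ be the vector of ranks of $X_i$ divided by $n$. The unsmoothed estimator is the empirical copula of Deheuvels (1979),
$$C_n(u)=n^{-1}\sum_{i=1}^nI(\hat U_i\le u).$$
Spreading the mass at $\hat U_i$ uniformly over the cube $\hat U_i-[0,1/n]^d$ gives the empirical checkerboard copula $C_n^\#$. It is a genuine copula and differs from $C_n$ by at most $d/n$. We assess an estimator $\tilde C$ by $\mathrm{MISE}(\tilde C)=E\|\tilde C-C\|^2$, with the norm of $L^2([0,1]^d)$.

For $d=2$ and a density that is smooth up to the boundary, Chen & Huang (2007) showed that kernel smoothing lowers the MISE by a term of order $n^{-4/3}$. The best bandwidth depends on $C$, and they took it from a parametric reference family. Omelka, Gijbels & Veraverbeke (2009) shrank the bandwidth near the boundary to accommodate the usual copula families. Janssen, Swanepoel & Veraverbeke (2012) found a similar variance reduction for Bernstein estimators. The empirical beta copula (Segers, Sibuya & Tsukahara 2017) and its data-adaptive relatives (Kojadinovic & Yi 2024; Kojadinovic & Martini 2026) are equivalent to $C_n$ at first order under a differentiability condition. The evidence that they improve on it comes from simulations.

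This work leaves two questions open. Must the gain at smooth copulas be paid for by a loss at other copulas? And how large can the gain be, if every estimator is allowed?

We answer both with one construction. Our estimator has smaller MISE than $C_n$ at every copula and for every $n\ge2$, and a variant does the same for $C_n^\#$. Domination of $C_n$ alone would be easy, because $C_n$ is not a copula. That argument does not apply to $C_n^\#$, and it does not produce a second order gain. On a weighted Sobolev ball of integer order $m\ge2$, our estimators gain an explicit constant times $n^{-2m/(2m-1)}$. We prove that this constant is locally the best possible when the centre of the ball can be approximated by copulas with smooth positive densities. For $m=2$ and a suitable weight, the permitted centres include the bivariate normal, Student, Clayton and Gumbel copulas.

The closest optimality result is that of Golubev & Levit (1996). They found the second order minimax risk for a univariate distribution function by the method of Pinsker (1980), and our constant has the same form. We also borrow blockwise shrinkage (Efroimovich & Pinsker 1984; Cavalier & Tsybakov 2001) and the geometric view of the James & Stein (1961) estimator, for which see Brown & Zhao (2012). The obstacle for copulas is that $C_n$ is not a sample mean, and its usual linear representation (Stute 1984; Segers 2012) assumes that $C$ is smooth. We give a representation that holds for every copula, with a remainder bounded by a statistic computed from the ranks.

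Section 2 constructs the estimators and Section 3 states the results. Section 4 compares them with kernel smoothing. The proofs are in the appendix.

## 2. A PROJECTION ESTIMATOR

Let $T$ be a linear map that extracts a band of frequencies. Suppose that we can compute $t>0$ such that $\langle TC_n,T(C_n-C)\rangle\ge t$ with high probability. Then $C$ lies in a known half-space that excludes $C_n$, and projecting $C_n$ onto it reduces the error. When $T$ is an orthogonal projection, this multiplies $TC_n$ by $1-t/\|TC_n\|^2$, which is a James–Stein rule. We shall use many such half-spaces at once.

Distribution functions are regarded as functions on $\mathbb R^d$. We write $e_j$ for the $j$th unit vector and $|z|$ for the maximum norm, and put
$$h=n^{-1/2},\qquad L=A\log n,\qquad \delta_n=(dn)^{-20d}.$$
The constant $A$ depends only on $d$ and is chosen in the proof of Lemma 3.

Fix a sequence of infinitely differentiable *windows* $\chi_1,\chi_2,\ldots$ with values in $[0,1]$ and compact supports in $(0,1)^d$. We require that, for every closed box $Q$ and open box $Q'$ with rational vertices and $Q\subset Q'\subset(0,1)^d$, some window equals 1 on $Q$ and has its support in $Q'$. Define the frequency bands
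$$B_j(a,b)=\{t\in\mathbb R^d:\ a\le|t_j|<b,\ |t_k|<a\text{ for }k\ne j\}.$$
The *filter* with window $\chi$ and band $B$ is $Tf=\mathcal F^{-1}\{I_B\,\mathcal F(\chi f)\}$, where $\mathcal F$ is the Fourier transform in angular frequency. It is a contraction from $L^2([0,1]^d)$ to $L^2(\mathbb R^d)$. Let $\mathcal T_n$ consist of the filters with one of the first $n$ windows and a band $B_j(a,b)$ with integers $1\le a<b\le n$. There are at most $dn^3$ of them.

Next define
$$\hat p_j(u)=\frac{C_n(u+he_j)-C_n(u)}h,\qquad \hat\psi_i(u)=I(\hat U_i\le u)-\sum_{j=1}^d\hat p_j(u)I(\hat U_{ij}\le u_j).$$
The $\hat\psi_i$ are estimated influence functions of the kind used by Rémillard & Scaillet (2009). The local departure of $C_n$ from linearity is
$$\hat\zeta(u)=\sup_{|z|\le Lh}|C_n(u+z)-C_n(u)-\hat p(u)\cdot z|.$$
For $T\in\mathcal T_n$, let $n\hat s_T^2$ and $n\hat\lambda_T^2$ be the trace and the largest eigenvalue of the sample covariance operator, with divisor $n$, of $T\hat\psi_1,\dots,T\hat\psi_n$. Let $\hat r_T$ be $h^{3/2}$ plus the $L^2$ norm of $\hat\zeta$ over the support of the window. Put
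$$\hat w_T=L^2(\hat\lambda_T+\hat r_T),\qquad \hat t_T=\hat s_T^2-\hat w_T(\hat s_T+\|TC_n\|).\tag{1}$$

Let $\mathcal S_n$ be the set of copulas $D$ such that
$$\langle TC_n,T(C_n-D)\rangle\ge\hat t_T\quad\text{for all }T\in\mathcal T_n\text{ with }\hat t_T>0.\tag{2}$$
If no copula satisfies (2), let $\mathcal S_n$ be the set of all copulas. In either case $\mathcal S_n$ is closed and convex in $L^2$. **Our estimator $\hat C$ is the point of $\mathcal S_n$ nearest to $C_n$.**

For the checkerboard copula we first make a very small adjustment. Let $Q_n$ be the set of points whose first two coordinates lie in one of the squares $(\hat U_{i1},\hat U_{i2})-[0,1/n]^2$. Let $\tau_n$ be the sample Kendall's tau of these two coordinates. For a copula $D$, write $D[Q_n]$ for the mass of $Q_n$, and let
$$\rho(D)=12\iint D(u_1,u_2,1,\dots,1)\,du_1du_2-3$$
be Spearman's rho. Expressing the mass of each square through its four corners gives a signed measure $\nu$ on $[0,1]^d$, of total variation at most $12n^4+12\le13n^4$, such that
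$$3n^3D[Q_n]-\tau_n\rho(D)=\int D\,d\nu+3\tau_n.\tag{3}$$
With $\ell=(52dn^6)^{-1}$ and $H=13n^4\ell^{-d/2}$, put
$$\phi(u)=\ell^{-d}\,\nu\{x:u\in(1-\ell)x+[0,\ell]^d\},\qquad C_n^*=C_n^\#-\frac{\phi}{2n^2H^2}.$$
**The estimator $\hat C^\#$ is the point of $\mathcal S_n$ nearest to $C_n^*$.** Both $\hat C$ and $\hat C^\#$ are copulas and depend only on the ranks.

## 3. MAIN RESULTS

The first result places no condition on the copula.

**THEOREM 1.** *Let $d\ge2$ and $n\ge2$, and let $C$ be any copula.*

*(i) With probability at least $1-\delta_n$ we have $C\in\mathcal S_n$, and then*
$$\|\hat C-C\|^2\le\|C_n-C\|^2-\|C_n-\hat C\|^2<\|C_n-C\|^2.\tag{4}$$

*(ii) $\mathrm{MISE}(\hat C)<\mathrm{MISE}(C_n)$ and $\mathrm{MISE}(\hat C^\#)<\mathrm{MISE}(C_n^\#)$.*

By (4), the observable quantity $\|C_n-\hat C\|^2$ is a lower confidence bound for the improvement on the sample at hand. Part (ii) shows that the checkerboard copula is inadmissible. In contrast, the empirical distribution function is admissible under integrated square error with a finite weight measure when all distributions on the line are allowed (Cohen & Kuo 1985).

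To describe the size of the gain, write $\partial_j=\partial/\partial u_j$. For an integer $m$ and a weight function $\omega$, define
$$J(f)=\sum_{j=1}^d\int\omega(u_j)^{2m}(\partial_j^mf)^2\,du,\qquad \Gamma(C)=\sum_{j=1}^d\int\omega(u_j)\,\partial_jC\,(1-\partial_jC)\,du.$$
Derivatives are taken in the weak sense on $(0,1)^d$. Let $\mathcal W$ be the set of copulas $C$ with $J(C-C_0)\le\beta$, and let $\mathcal W_\varepsilon=\{C\in\mathcal W:\|C-C_0\|\le\varepsilon\}$. We use three conditions.

**A1:** The integer $m$ is at least 2, $\beta>0$, and $\omega$ is continuous on $[0,1]$ and positive on $(0,1)$.

**A2:** The centre $C_0$ is a copula whose derivatives $\partial_j^mC_0$ are locally square integrable on $(0,1)^d$.

**A3:** There are copulas $C^{(i)}$, with densities that are positive and infinitely differentiable on $[0,1]^d$, such that $J(C^{(i)}-C_0)+\|C^{(i)}-C_0\|\to0$.

Put
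$$\Delta(C)=\kappa_m\,\Gamma(C)^{\frac{2m}{2m-1}}\,\beta^{-\frac1{2m-1}},\qquad \kappa_m=(2m-1)\left\{\frac m{\pi(m-1)(2m-1)}\right\}^{\frac{2m}{2m-1}}.$$

**THEOREM 2.** *Under A1 and A2 there is a sequence $\eta_n\to0$ such that, for all $C\in\mathcal W$,*
$$\mathrm{MISE}(C_n)-\mathrm{MISE}(\hat C)\ge\{\Delta(C)-\eta_n\}\,n^{-2m/(2m-1)}.\tag{5}$$
*The same bound holds for $\mathrm{MISE}(C_n^\#)-\mathrm{MISE}(\hat C^\#)$. With probability at least $1-\delta_n$, it also holds for $\|C_n-C\|^2-\|\hat C-C\|^2$.*

**THEOREM 3.** *Under A1–A3, for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\ n^{2m/(2m-1)}\sup_{\tilde C}\ \inf_F\ \{\mathrm{MISE}(C_n)-\mathrm{MISE}(\tilde C)\}\le\Delta(C_0).\tag{6}$$
*The supremum is over all estimators, rank-based or not. The infimum is over all $F$ with continuous margins and copula in $\mathcal W_\varepsilon$. The same holds with $C_n^\#$ in place of $C_n$.*

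On compact boxes in $(0,1)^d$, the one-dimensional interpolation inequality shows that $\partial_j(C-C_0)\to0$ in $L^2$ as $\varepsilon\to0$, uniformly over $\mathcal W_\varepsilon$. Since $0\le\partial_jC\le1$, it follows that
$$\sup_{C\in\mathcal W_\varepsilon}|\Gamma(C)-\Gamma(C_0)|\to0\quad\text{as }\varepsilon\to0.\tag{7}$$
Thus (5) and (6) match, and $\Delta(C_0)\,n^{-2m/(2m-1)}$ is the exact local minimax gain. One estimator attains it for all $m$, $\omega$, $\beta$ and $C_0$ satisfying A1–A3. In particular, insisting on domination at every copula costs nothing in the constant.

Condition A3 allows unbounded densities. Take $m=2$ and $\omega(u)=\{u(1-u)\}^{1/2}$. Suppose that $C_0$ is twice continuously differentiable on $(0,1)^d$ and that each $u_j(1-u_j)\partial_j^2C_0$ is bounded. Omelka, Gijbels & Veraverbeke (2009, Appendix D) verify this bound for the bivariate normal, Student, Clayton and Gumbel copulas. The Bernstein polynomial $f_i$ of degree $i$ of a function $f$ satisfies
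$$u(1-u)f_i''(u)=\sum_{k=1}^{i-1}k(i-k)\left\{f\big(\tfrac{k+1}i\big)-2f\big(\tfrac ki\big)+f\big(\tfrac{k-1}i\big)\right\}\binom iku^k(1-u)^{i-k}.$$
Hence the weighted second derivatives of the Bernstein copulas of $C_0$ are uniformly bounded and converge to those of $C_0$ at interior points. Mixing these copulas with a fraction $1/i$ of the independence copula gives A3 by dominated convergence.

## 4. COMPARISON WITH KERNEL SMOOTHING

For $d=2$ and $\omega=1$, $\Gamma(C)$ is the integral that governs the variance reduction in Chen & Huang (2007). At the best bandwidth their expansion gives the gain
$$\tfrac34(b_K/\sigma_K)^{4/3}\,\Gamma(C)^{4/3}\,\|\partial_1^2C+\partial_2^2C\|^{-2/3}\,n^{-4/3},$$
where $b_K$ and $\sigma_K$ are constants of the kernel. The leading factor is $0.359$ for the Epanechnikov kernel. Theorems 2 and 3 with $m=2$ give an expression of the same form, with $\kappa_2\approx0.380$ and with roughness measured by $J$. So the functional that they found for kernel estimators governs all estimators.

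At a fixed smooth copula the gain of $\hat C$ is of larger order than $n^{-4/3}$. Smoothness on a small part of the cube is enough.

**COROLLARY 1.** *Suppose that $C$ is infinitely differentiable on a nonempty open set on which $0<\partial_jC<1$ for some $j$. Then, for every $\eta>0$ and all large $n$, both MISE reductions in Theorem 1(ii) exceed $n^{-1-\eta}$.*

This applies to the nondegenerate members of the four families above.

The constant $A$ supplied by the proof is conservative. At moderate $n$ the constraints (2) may all be inactive, and the improvement guaranteed by Theorem 1 is then minute. We have not calibrated $A$ and make no claim about numerical performance. Nor do we claim that $\hat C$ is itself admissible.

## APPENDIX

In Lemmas 2 and 3, $c$ denotes constants that depend only on $d$, and not on $A$.

**LEMMA 1.** *We have $\|C_n^*-C_n^\#\|\le1/n$. For every copula, $\mathrm{MISE}(C_n^*)\le\mathrm{MISE}(C_n^\#)-(dn)^{-19d}$.*

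*Proof of Lemma 1.* Let $\tau=E\tau_n$, and let $Q_n'$ and $\tau_n'$ come from an independent sample. Each of the $n$ slabs $\{(k-1)/n<u_1\le k/n\}$ has $C$-mass $1/n$. Up to null sets, it contains one cell of $Q_n$ and one of $Q_n'$. If $Q_n\ne Q_n'$, these cells differ in some slab, so that $C[Q_n]+C[Q_n']\le2-1/n$. Since $Q_n$ determines $\tau_n\in[-1,1]$,
$$E\{1-C[Q_n]\}\ge\frac{P(Q_n\ne Q_n')}{2n}\ge\frac{E(\tau_n-\tau_n')^2}{8n}\ge\frac{1-\tau^2}{2n^3}.$$
The last step uses $\mathrm{Var}(\tau_n)\ge\binom n2^{-1}(1-\tau^2)$, which follows from the variance formula for U-statistics.

The inequality $|3\tau-2\rho(C)|\le1$ of Daniels (1950) gives $\tau\rho(C)\ge(3\tau^2-1)/2$. Also $C_n^\#[Q_n]=1$, and $|\rho(C_n^\#)|\le1-n^{-2}$ because the ranks have variance $(n^2-1)/12$. Hence (3) yields
$$E\int(C_n^\#-C)\,d\nu\ge\tfrac32(1-\tau^2)+\tfrac12(3\tau^2-1)-(1-n^{-2})=n^{-2}.$$

The Lipschitz property of a copula $D$ gives $|\langle\phi,D\rangle-\int D\,d\nu|\le13n^4d\ell=n^{-2}/4$. Therefore $E\langle\phi,C_n^\#-C\rangle\ge n^{-2}/2$. Minkowski's inequality gives $\|\phi\|\le H$, which proves the first claim. Expanding the square shows that the MISE falls by at least $(4n^4H^2)^{-1}$. Finally, $4n^4H^2=676n^{12}(52dn^6)^d\le(dn)^{19d}$. ∎

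**LEMMA 2.** *Let $\xi_1,\dots,\xi_n$ be independent, identically distributed and centred in a separable Hilbert space, with $\|\xi_i\|\le2d$ and average $\bar\xi$. Let $ns^2$ and $n\lambda^2$ be the trace and the norm of their covariance operator. Define $\tilde s$ and $\tilde\lambda$ likewise from the sample covariance operator. For a fixed vector $f$ and $y\ge1$, with probability at least $1-8e^{-y}$,*
$$\big|\|\bar\xi\|-s\big|\le cy(\lambda+h^{3/2}),\qquad|\langle f,\bar\xi\rangle|\le cy(\lambda+h^{3/2})\|f\|,\qquad|\tilde s-s|+|\tilde\lambda-\lambda|\le cyh^{3/2}.$$

*Proof of Lemma 2.* We use Talagrand's inequality in the form of Klein & Rio (2005, Theorems 1.1 and 1.2). Let $Z$ be the norm of a sum of $n$ independent copies of a centred vector that has norm at most $b$ and covariance operator $\Sigma$. Then
$$P(|Z-EZ|\ge x)\le2\exp\left\{-\frac{x^2}{2n\|\Sigma\|+4bEZ+3bx}\right\}.\tag{8}$$
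Here $EZ\le b\sqrt n$. For $Z=n\|\bar\xi\|$, (8) gives $\big|\|\bar\xi\|-E\|\bar\xi\|\big|\le cy(\lambda+h^{3/2})$ with probability at least $1-2e^{-y}$. Integrating the tail gives $\mathrm{Var}\|\bar\xi\|\le c(\lambda+h^{3/2})^2$. Since $E\|\bar\xi\|^2=s^2$, the first bound follows. The second is Bernstein's inequality.

Now apply (8) to the centred versions of $\|\xi_i\|^2$ and of $\xi_i\otimes\xi_i$, the latter in Hilbert–Schmidt norm. Together with $\|\bar\xi\|^2\le2d\|\bar\xi\|\le cyh$, this gives
$$n|\tilde s^2-s^2|+n|\tilde\lambda^2-\lambda^2|\le cyh,$$
which implies the third bound. ∎

Define $p_j$ and $\psi_i$ like $\hat p_j$ and $\hat\psi_i$, with $C$ and $U_i$ in place of $C_n$ and $\hat U_i$. Note that $0\le p_j\le1$ and $0\le\hat p_j\le2$. Let $s_T$ and $\lambda_T$ be the quantities of Lemma 2 for $\xi_i=T(\psi_i-E\psi_i)$. Put
$$\alpha(u)=n^{-1}\sum_{i=1}^nI(U_i\le u)-C(u),$$
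and let $\bar\alpha(u)$ be the vector with $j$th component $\alpha(1,\dots,1,u_j,1,\dots,1)$.

**LEMMA 3.** *The constant $A$ can be chosen so that, for all $n\ge2$ and all $C$, there is an event $\mathcal E_n$ of probability at least $1-\delta_n$ on which the following hold. For all $u,v\in\mathbb R^d$,*
$$|\bar\alpha(u)|\le Lh,\qquad|\alpha(u)-\alpha(v)|\le L(h|u-v|^{1/2}+h^2).\tag{9}$$
*For all $T\in\mathcal T_n$, with $Y_T=T(C_n-C)$,*
$$\big|\|Y_T\|-\hat s_T\big|\le\frac{\hat w_T}3,\qquad|\langle TC,Y_T\rangle|\le\frac{\hat w_T}3\|TC\|,\qquad|\hat s_T-s_T|+|\hat\lambda_T-\lambda_T|\le L\hat r_T.\tag{10}$$

*Proof of Lemma 3.* Apply Bernstein's inequality to all pairs of points of the grid of mesh $1/n$ in the unit cube, and use monotonicity between grid points. With probability at least $1-2(n+1)^{2d}e^{-y}$,
$$|\alpha(u)-\alpha(v)|\le cy\{h\min(|u-v|,1)^{1/2}+h^2\}\quad\text{for all }u,v.\tag{11}$$
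Let $\mathcal E_n$ be the event that (11) holds and that the conclusions of Lemma 2 hold for each $T\in\mathcal T_n$ with $f=TC$. Take $y=A_0\log n$, with $A_0$ depending only on $d$ and so large that $y\ge1$ and $P(\mathcal E_n)\ge1-\delta_n$. On $\mathcal E_n$ we have $|\bar\alpha|\le cyh$. For large $A$ this gives (9) and $h+|\bar\alpha|\le Lh$.

The definition of ranks gives the exact identity
$$C(u)+\alpha(u)=C_n\{u+\bar\alpha(u)\},\qquad u\in\mathbb R^d.\tag{12}$$
Use it at $u$ and at $u+he_j$, and expand $C_n$ about $u$ both times. By the definition of $\hat\zeta$,
$$|C(u)+\alpha(u)-C_n(u)-\hat p(u)\cdot\bar\alpha(u)|\le\hat\zeta(u),$$
$$|C(u+he_j)+\alpha(u+he_j)-C_n(u)-\hat p(u)\cdot\{he_j+\bar\alpha(u+he_j)\}|\le\hat\zeta(u).$$
Subtracting and using (11), we get
$$h|\hat p_j-p_j|\le2\hat\zeta+cyh^{3/2}.\tag{13}$$
The first expansion now gives
$$|C_n-C-(\alpha-p\cdot\bar\alpha)|\le cy^2(\hat\zeta+h^{3/2}).$$
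Since $\alpha-p\cdot\bar\alpha=n^{-1}\sum_i(\psi_i-E\psi_i)$, we conclude that $\|Y_T-\bar\xi\|\le cy^2\hat r_T$.

Next, $|\hat U_i-U_i|=|\bar\alpha(U_i)|\le cyh$. Replacing $U_i$ by $\hat U_i$ therefore changes each indicator in $\psi_i$ by at most $c(yh)^{1/2}$ in $L^2$. With (13), this gives $h\|T(\hat\psi_i-\psi_i)\|\le cy\hat r_T$.

The numbers $n\hat s_T$ and $n\hat\lambda_T$ are the Hilbert–Schmidt and operator norms of the array whose $n$ columns are the centred $T\hat\psi_i$. The same is true of $n\tilde s$, $n\tilde\lambda$ and the $T\psi_i$. The triangle inequality and Lemma 2 thus give
$$|\hat s_T-s_T|+|\hat\lambda_T-\lambda_T|\le cy\hat r_T.$$
Combining these bounds with Lemma 2, we obtain
$$\big|\|Y_T\|-\hat s_T\big|\le cy^2(\hat\lambda_T+\hat r_T),\qquad|\langle TC,Y_T\rangle|\le cy^2(\hat\lambda_T+\hat r_T)\|TC\|.$$
This proves (10) when $A/A_0$ is large enough. ∎

*Proof of Theorem 1.* Work on $\mathcal E_n$ and suppose that $\hat t_T>0$. Then $\hat s_T>\hat w_T$ by (1). From (10) and $\|TC\|\le\|TC_n\|+\|Y_T\|$,
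$$\begin{aligned}\langle TC_n,Y_T\rangle&\ge\|Y_T\|\big(\|Y_T\|-\tfrac13\hat w_T\big)-\tfrac13\hat w_T\|TC_n\|\\&\ge\big(\hat s_T-\tfrac13\hat w_T\big)\big(\hat s_T-\tfrac23\hat w_T\big)-\tfrac13\hat w_T\|TC_n\|\ \ge\ \hat t_T.\end{aligned}$$
So $C\in\mathcal S_n$. The first inequality in (4) is the standard property of a projection onto a convex set.

Consider the box where $1/(2n)\le u_1<1/n$ and $u_j\ge1-1/(4dn)$ for $j\ge2$. There $C_n=0$, while every copula is at least $1/(4n)$ by the lower Fréchet bound. Hence
$$\|C_n-\hat C\|^2\ge(4dn)^{-d-2}\ge(dn)^{-4d},$$
which completes (i).

Off $\mathcal E_n$, the loss of either estimator is at most 1. Therefore
$$\mathrm{MISE}(\hat C)\le\mathrm{MISE}(C_n)-(1-\delta_n)(dn)^{-4d}+\delta_n,\qquad\mathrm{MISE}(\hat C^\#)\le\mathrm{MISE}(C_n^*)+\delta_n.$$
Part (ii) follows from Lemma 1 and the value of $\delta_n$. ∎

From now on constants may depend on the fixed objects in the statement being proved. We write $\tilde O(x)$ for a quantity bounded by $c(\log n)^cx$.

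**LEMMA 4.** *Fix a window $\chi$ and $\eta>0$. Let $T\in\mathcal T_n$ have window $\chi$ and band $B_j(a,b)$, where $n^\eta\le a\le n^{1/2-\eta}$. Consider copulas for which $\partial_1^2C,\dots,\partial_d^2C$ are uniformly bounded in $L^2$ on a fixed neighbourhood of the support of $\chi$, and $\|TC\|^2=O\{(na)^{-1}\}$. Then, uniformly on $\mathcal E_n$, for all $D\in\mathcal S_n$ and $\mu\in[0,1]$,*
$$\|T(C_n-D)\|^2\ge\frac{2\mu-\mu^2}{\pi n}\Big(\frac1a-\frac1b\Big)\int\chi^2\,\partial_jC(1-\partial_jC)-\mu^2\|TC\|^2-o\Big(\frac1{na}\Big).$$

*Proof of Lemma 4.* Write $V=U_1$. We evaluate $s_T$, $\lambda_T$ and $\hat r_T$ in turn.

Multiplying $C$ by a smooth cutoff and applying Plancherel's theorem shows that its mixed second derivatives are also bounded in $L^2$ near the support of $\chi$. So the gradients of the functions $\chi p_k$ are bounded in $L^2$, and $\|\chi(p_j-\partial_jC)\|=O(h)$.

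Let $T'$ be the Fourier multiplier $I\{t\in B_j(a,b)\}/(\mathrm it_j)$. It has norm at most $1/a$, and $Tf=T'\partial_j(\chi f)$. In particular $\|TE\psi_1\|=O(1/a)$. The derivative $\partial_j(\chi\psi_1)$ is the sum of a function of bounded $L^2$ norm and a signed measure $\sigma$ on the hyperplane $u_j=V_j$. The density of $\sigma$ is
$$g(u_{-j})=\chi(u)\{I(V_{-j}\le u_{-j})-p_j(u)\}\big|_{u_j=V_j},$$
where the subscript $-j$ omits the $j$th coordinate. Thus $\|T\psi_1-T'\sigma\|=O(1/a)$. By Plancherel's theorem,
$$\|T'\sigma\|^2=\pi^{-1}(a^{-1}-b^{-1})\|g_a\|^2,$$
where $g_a$ is the part of $g$ with frequencies in $(-a,a)^{d-1}$.

Since $V_j$ is uniform, $E\|g(\cdot+z)-g\|^2=O(|z|)$, and so $E\|g-g_a\|^2=O(1/a)$. Also $P(V_{-j}\le u_{-j}\mid V_j=u_j)=\partial_jC(u)$ almost everywhere, which gives
$$E\|g\|^2=\int\chi^2\{\partial_jC(1-\partial_jC)+(p_j-\partial_jC)^2\}.$$
It follows that
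$$ns_T^2=\frac1\pi\Big(\frac1a-\frac1b\Big)\int\chi^2\,\partial_jC(1-\partial_jC)+O(a^{-3/2}).\tag{14}$$

For $\|f\|=1$ put $f^*=T'^*f$. Since $\|g\|\le1$, the Cauchy–Schwarz inequality gives
$$E\langle f,T'\sigma\rangle^2\le E\int f^*(V_j,u_{-j})^2\,du_{-j}\le\|f^*\|^2\le a^{-2}.$$
Hence $n\lambda_T^2=O(a^{-2})$.

Let $\zeta(u)$ be the supremum of $|C(u+z)-C(u)-\nabla C(u)\cdot z|$ over $|z|\le2Lh$. The expression
$$I(V\le u+z)-I(V\le u)-\sum_k\{I(V\le u+z_ke_k)-I(V\le u)\}$$
vanishes unless two coordinates of $V$ are within $2Lh$ of those of $u$. Therefore, for almost every $u$ in the support of $\chi$,
$$\zeta(u)\le2Lh\sum_k\int_{-2Lh}^{2Lh}|\partial_k^2C(u+te_k)|\,dt+c\sum_{k<l}P(|V_k-u_k|\le2Lh,\ |V_l-u_l|\le2Lh).$$
The first sum has $L^2$ norm $\tilde O(h^2)$. Each probability is at most $4Lh$ and has integral at most $(4Lh)^2$. So $\zeta$ has norm $\tilde O(h^{3/2})$ on the support of $\chi$.

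Apply (12) at $u+z-\bar\alpha(u)$, and use (9) and $|C_n(u)-C_n(v)|\le d|u-v|+d/n$. For $|z|\le Lh$ this gives
$$C_n(u+z)=C\{u+z-\bar\alpha(u)\}+\alpha(u)+\tilde O(h^{3/2}).$$
On that box $C_n$ is thus within $\zeta(u)+\tilde O(h^{3/2})$ of an affine function. Hence $\hat\zeta=\tilde O(\zeta+h^{3/2})$ and $\hat r_T=\tilde O(h^{3/2})$.

Put $v=(na)^{-1/2}$. The range of $a$, the three evaluations and (10) give
$$\hat w_T=o(v),\qquad\|TC_n\|^2=\|TC\|^2+s_T^2+o(v^2),\qquad\hat t_T=s_T^2+o(v^2).$$
Finally, $\|T(C_n-D)\|^2\ge2\mu\hat t_T-\mu^2\|TC_n\|^2$. This is trivial if $\hat t_T\le0$. Otherwise it follows from (2) by expanding $\|T(C_n-D)-\mu TC_n\|^2\ge0$. Substituting (14) completes the proof. ∎

*Proof of Theorem 2.* Fix $k>0$ and put $M=kn^{1/(2m-1)}$. Choose finitely many windows with disjoint supports, and numbers $0<a_0<\dots<a_q$. Consider the filters with these windows and the bands $B_j(\lceil a_iM\rceil,\lceil a_{i+1}M\rceil)$. They belong to $\mathcal T_n$ for large $n$. The bands are disjoint, so $\sum_T\|Tf\|^2\le\|f\|^2$. Let $\omega_{\chi j}$ be the minimum of $\omega(u_j)$ on the support of $\chi$. To the filter indexed by $(\chi,j,i)$ assign
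$$\mu_T=\min\{1,(\omega_{\chi j}a_i)^m\}.$$

By A1, A2 and interpolation, the derivatives $\partial_j^lC$ with $l\le m$ are bounded in $L^2$ on compact boxes in $(0,1)^d$, uniformly over $\mathcal W$. Hence $\|TC\|^2=O(M^{-2m})=O\{(nM)^{-1}\}$, and Lemma 4 applies.

On the band of $T$ we have $\mu_T\le(\omega_{\chi j}|t_j|/M)^m$. Moreover,
$$\partial_j^m(\chi C)=\chi\,\partial_j^m(C-C_0)+\chi\,\partial_j^mC_0+R,$$
where $\partial_jR$ is uniformly bounded in $L^2$. The last two terms have spectral mass $o(1)$ on $\{|t_j|\ge a_0M\}$. Therefore
$$\sum_T\mu_T^2\|TC\|^2\le M^{-2m}\{\beta+o(1)\}.$$

For $\mu(t)=\min\{1,(\omega_{\chi j}t)^m\}$, direct integration gives
$$\frac1\pi\int_0^\infty\frac{2\mu(t)-\mu(t)^2}{t^2}\,dt=c_m\omega_{\chi j},\qquad c_m=\frac{2m^2}{\pi(m-1)(2m-1)}.$$
Given $\eta>0$, choose the windows so that $\sum_\chi\omega_{\chi j}\chi^2$ is close to $\omega(u_j)$ in $L^1$ for each $j$. Then choose the $a_i$ so that the corresponding Riemann sums are close to these integrals. Summing Lemma 4 over the filters shows that, for large $n$, on $\mathcal E_n$ and uniformly over $\mathcal W$,
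$$n^{2m/(2m-1)}\inf_{D\in\mathcal S_n}\|C_n-D\|^2\ge c_m\Gamma(C)/k-\beta k^{-2m}-\eta.$$

The supremum of $c_m\Gamma(C)/k-\beta k^{-2m}$ over $k$ is $\Delta(C)$. Since $\Gamma(C)$ stays in a bounded interval, finitely many values of $k$ come within $\eta$ of this supremum for all $C$. Letting $\eta\to0$ slowly, we obtain on $\mathcal E_n$
$$\inf_{D\in\mathcal S_n}\|C_n-D\|^2\ge\{\Delta(C)-o(1)\}\,n^{-2m/(2m-1)}.\tag{15}$$
With (4), this proves the assertion about the realized errors. Taking expectations proves (5), since $\delta_n$ is negligible.

For the checkerboard copula, on $\mathcal E_n$,
$$\|\hat C^\#-C\|^2\le\|C_n^*-C\|^2-\|C_n^*-\hat C^\#\|^2,\qquad\|C_n^*-C_n\|\le(d+1)/n.$$
The assertion follows from (15) and Lemma 1. ∎

*Proof of Corollary 1.* We may assume that $\eta<1/4$. Take a nonzero window supported in the open set, and the band $B_j(a,2a)$ with $a=\lceil n^{\eta/2}\rceil$. Since $\chi C$ is infinitely differentiable, $\|TC\|=O(1/n)$. Lemma 4 with $\mu=1$ bounds the left side of (15) below by a positive multiple of $n^{-1-\eta/2}$. The rest is as in the preceding proof. ∎

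*Proof of Theorem 3.* We construct a prior that is concentrated on $\mathcal W_\varepsilon$ and bound the gain of its Bayes estimator.

*Step 1: Reductions.* Shrinking the class can only increase the left side of (6). By A3 and (7), we may therefore replace $C_0$ by an approximating copula, reducing $\beta$ slightly and halving $\varepsilon$. We may then replace $\omega$ by a slightly larger function. So assume that $\omega$ and the density of $C_0$ are positive and infinitely differentiable up to the boundary. Rescaling $\omega$ and $\beta$ together, assume also that $\int_0^1du/\omega(u)=\pi$.

Let $G:[0,\pi]\to[0,1]$ solve $G'=\omega(G)$ with $G(0)=0$, and apply it to vectors coordinatewise. Let $f_0$ be the density of $C_0\{G(x)\}$ on $[0,\pi]^d$, and put $d\Pi=\prod_jG'(x_j)\,dx$. In this proof, set
$$p_j(x)=\partial_jC_0\{G(x)\},\qquad q_{j,x}(y_{-j})=f_0(x_j,y_{-j})^{1/2}\{I(y_{-j}\le x_{-j})-p_j(x)\}.$$
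Then $\|q_{j,x}\|^2=G'(x_j)p_j(1-p_j)$, so that
$$\sum_j\int\|q_{j,x}\|^2\,d\Pi(x)=\Gamma(C_0)=:\Gamma_0>0.\tag{16}$$

*Step 2: The prior.* Fix $\beta'\in(0,\beta)$ and define $M$ by
$$M^{2m-1}=\frac{\pi(m-1)(2m-1)\,n\beta'}{m\Gamma_0}.$$
Let $\varphi_0=\pi^{-1/2}$ and $\varphi_i(s)=(2/\pi)^{1/2}\cos(is)$. For $k\in\{0,1,\dots\}^d$ put $\varphi_k(x)=\prod_j\varphi_{k_j}(x_j)$ and $[k]=\prod_j\max(k_j,1)$. Define
$$r(t)=(t^{-m}-1)_+,\qquad r_k=\min\left\{r(|k|/M),\ \frac{M(\log n)^{d+1}}{[k]}\right\},$$
with $r(0)=\infty$. Only the $r_k$ with $|k|<M$ are nonzero. Let the $\theta_k$ be independent $N(0,r_k/n)$ variables, and put $\Theta=\sum_k\theta_k\varphi_k$. Given $\theta$, the observations have density
$$f_\theta\propto f_0\exp(f_0^{-1/2}\Theta).$$
Denote their law by $P_\theta$, distribution function by $F_\theta$, margins by $F_{\theta j}$, marginal densities by $f_{\theta j}$ and copula by $C_\theta$.

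Below, $\tilde O$ bounds hold outside events whose probability tends to zero faster than every power of $n$. The variables whose second moments we take have polynomially bounded fourth moments, so these events are negligible.

We have $\sum_kr_k/n=\tilde O(M^{2-2m})$. Gaussian tail bounds on a polynomially fine grid show that the derivatives of $\Theta$ of order $l\le m-1$ are uniformly $\tilde O(M^{l+1-m})$. Hence
$$\partial_j^l(f_\theta-f_0)=\tilde O(1/M)\ \ (l\le m-2),\qquad\partial_j^{m-1}(f_\theta-f_0)=f_0^{1/2}\partial_j^{m-1}\Theta+\tilde O(1/M),\tag{17}$$
and $\partial_j^{m-1}\Theta=\tilde O(1)$. In particular $\|C_\theta-C_0\|=\tilde O(1/M)$.

*Step 3: The prior is concentrated on $\mathcal W_\varepsilon$.* If $u_j=F_{\theta j}(x_j)$ for all $j$, then
$$\partial_jC_\theta(u)=f_{\theta j}(x_j)^{-1}\int I(y_{-j}\le x_{-j})f_\theta(x_j,y_{-j})\,dy_{-j}.$$
Apply $\partial/\partial u_j=f_{\theta j}^{-1}\,\partial/\partial x_j$ to this identity $m-1$ times. Derivatives of $f_\theta$ of order $m-1$ enter only through
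$$f_{\theta j}^{-m}\int\{I(y_{-j}\le x_{-j})-\partial_jC_\theta(u)\}\,\partial_j^{m-1}f_\theta(x_j,y_{-j})\,dy_{-j}.$$
By (17) and $u=G(x)+\tilde O(1/M)$, we get
$$\omega(u_j)^m\partial_j^m(C_\theta-C_0)(u)=Z_j(x)+\tilde O(1/M),\qquad Z_j(x)=\int q_{j,x}\,\partial_j^{m-1}\Theta(x_j,y_{-j})\,dy_{-j}.$$
Also $du=\{1+\tilde O(1/M)\}\,d\Pi$. Thus $J(C_\theta-C_0)^{1/2}=N+\tilde O(1/M)$, where $N^2=\sum_j\int Z_j^2\,d\Pi$.

Since $r_k\le r(k_j/M)$, Parseval's identity in $y_{-j}$ gives
$$EN^2\le\frac1n\sum_j\sum_{i\ge1}r(i/M)\int\{\varphi_i^{(m-1)}(x_j)\}^2\|q_{j,x}\|^2\,d\Pi.$$
By (16) and the Riemann–Lebesgue lemma, the right side equals
$$\{1+o(1)\}\frac{\Gamma_0M^{2m-1}}{\pi n}\int_0^1t^{2m-2}r(t)\,dt=\beta'+o(1).$$
Furthermore, $N$ is a seminorm of $\theta$ with $N^2\le c\sum_k|k|^{2m-2}\theta_k^2$, and $\max_k|k|^{2m-2}r_k/n=O(1/M)$. As a function of the standardized Gaussian variables, $N$ therefore has Lipschitz constant $O(M^{-1/2})$. Gaussian concentration and $\beta'<\beta$ now give $P(C_\theta\notin\mathcal W_\varepsilon)=O(n^{-2})$.

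We may restrict attention to estimators with values in $[0,1]$. Bound the infimum in (6) by the prior average, and use the optimality of the posterior mean. With $X$ denoting the sample,
$$\sup_{\tilde C}\inf_F\{\mathrm{MISE}(C_n)-\mathrm{MISE}(\tilde C)\}\le E\|E(C_\theta\mid X)-C_n\|^2+O(n^{-2}).\tag{18}$$
The same holds for $C_n^\#$. Since $\|C_n^\#-C_n\|\le d/n$, it suffices to bound the right side of (18).

*Step 4: The Bayes gain.* Let $u$ be uniform on the unit cube and independent of $(\theta,X)$. Put $W=C_\theta(u)-C_n(u)$. For any $\Lambda$ with $E(\Lambda\mid X,u)=0$, the expectation in (18) is at most $E(W+\Lambda)^2$. As in the van Trees inequality (Gill & Levit 1995), we take $\Lambda$ to be a score.

Let $x_j$ be the order statistic of rank $\lceil nu_j\rceil$ in coordinate $j$. The indices of the $d$ observations that supply $x_1,\dots,x_d$ are independent and uniform, and are independent of $(\theta,X)$. They fail to be distinct with probability $O(1/n)$. On that event set $\Lambda=0$. Its contribution is $\tilde O(n^{-2})$, because $W=\tilde O(h)$ by (12) and by (11) with $y=(\log n)^2$. Otherwise, given $\theta$, the point $x$ has density $\prod_jf_{\theta j}(x_j)$ and is independent of the other $n-d$ observations.

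Define
$$g(y)=I(y\le x)-\sum_jp_j(x)I(y_j\le x_j),\qquad\Phi_\theta(v)=F_\theta(v)-\sum_jp_j(x)F_{\theta j}(v_j).$$
Let $x_j'=F_{\theta j}^{-1}(u_j)$, so that $|x'-x|=\tilde O(h)$. With $\mathbb P_n$ the empirical measure,
$$W=-(\mathbb P_n-P_\theta)g+\Phi_\theta(x')-\Phi_\theta(x)+O(1/n).$$
Now $\nabla\Phi_0(x)=0$, and $\nabla(\Phi_\theta-\Phi_0)=\tilde O(1/M)$ by (17). As $h=O(1/M)$,
$$W=-(\mathbb P_n-P_\theta)g+\tilde O(h/M).\tag{19}$$

Let $\gamma_k(x)=\int f_0^{1/2}g\varphi_k$. Integration by parts in each variable gives $|\gamma_k|\le c/[k]$. Put
$$g^*=f_0^{-1/2}\sum_k\frac{r_k\gamma_k}{1+r_k}\varphi_k,\qquad\Lambda=(\mathbb P_n-P_\theta)g^*-\sum_k\frac{\gamma_k\theta_k}{1+r_k}.$$
Then $n\Lambda$ is the derivative of the log posterior density in the direction $\{r_k\gamma_k/(1+r_k)\}_k$. This direction depends only on $(X,u)$, and the posterior has Gaussian tails. Hence $E(\Lambda\mid X,u)=0$. By (19),
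$$W+\Lambda=-(\mathbb P_n-P_\theta)(g-g^*)-\sum_k\frac{\gamma_k\theta_k}{1+r_k}+\tilde O(h/M).$$

Since $g^*=\tilde O(1)$, the $d$ selected observations contribute $\tilde O(1/n)$ to the first term. Given them and $\theta$, the rest of that term is centred. By (17) and Parseval's identity its variance is at most $\{1+o(1)\}n^{-1}\sum_k\gamma_k^2/(1+r_k)^2$. For fixed $x$, the second term has prior variance $n^{-1}\sum_kr_k\gamma_k^2/(1+r_k)^2$. By (17) again, the law of $x$ given $\theta$ is at most $\{1+o(1)\}\Pi$. Therefore
$$E(W+\Lambda)^2\le\frac{1+o(1)}n\int\sum_k\frac{\gamma_k^2}{1+r_k}\,d\Pi+o\Big(\frac1{nM}\Big).\tag{20}$$

It remains to evaluate the sum. By the definition of $r_k$,
$$\frac1{1+r_k}\le\sum_j\min\{1,(k_j/M)^m\}+\frac{[k]\,I(|k|<M)}{M(\log n)^{d+1}}.$$
Because $\gamma_k^2\le c/[k]^2$, the last term contributes $O\{(M\log n)^{-1}\}$ to the sum. For the other terms, two integrations by parts give, uniformly for $i\ge1$,
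$$\int f_0^{1/2}g\,\varphi_i(y_j)\,dy_j=(2/\pi)^{1/2}\,i^{-1}\sin(ix_j)\,q_{j,x}(y_{-j})+O(i^{-2}).$$
By Parseval's identity,
$$\sum_{k:\,k_j=i}\gamma_k^2=\frac2{\pi i^2}\sin^2(ix_j)\|q_{j,x}\|^2+O(i^{-3}).$$
Using (16) and the Riemann–Lebesgue lemma once more, we find that (20) is at most
$$\{1+o(1)\}\frac{\Gamma_0}{\pi nM}\int_0^\infty\frac{\min(1,t^m)}{t^2}\,dt=\{1+o(1)\}\frac{m\Gamma_0}{\pi(m-1)nM}.$$
By the definition of $M$, this equals
$$\{1+o(1)\}\,\kappa_m\Gamma_0^{\frac{2m}{2m-1}}(\beta')^{-\frac1{2m-1}}\,n^{-\frac{2m}{2m-1}}.$$
Letting $\beta'\uparrow\beta$ proves (6). ∎
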